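# Polynomial Bounds for the Facets of Claw-Free Stable Set Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is an absolute constant λ such that, for every claw-free graph on n ≥ 2 nodes, each facet of the stable set polytope is induced by an inequality whose coefficients and right hand side are integers of absolute value at most n^λ. The essential case is that of stability number three. Here a facet can have arbitrarily many different coefficients, and the bound given by Cramer's rule is exponential. We show that the equations determining such a facet reduce to a totally unimodular system, or to one with two variables per equation, apart from a bounded number of rows and columns. As a consequence, claw-free graphs with stability number at most three have Chvátal rank O(log² n).

**Keywords:** *Stable set polytope, claw-free graph, facet, total unimodularity, Chvátal rank.*

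## 1 Introduction

Let G be a graph with node set V, let n = |V|, and let α(G) be its stability number. The *stable set polytope* P(G) is the convex hull of the incidence vectors of the stable sets of G. Apart from those given by x_v ≥ 0, each facet of P(G) is induced by a unique inequality η·x ≤ δ whose entries are relatively prime nonnegative integers. We call δ the *size* of the facet. No coefficient exceeds it.

For line graphs all coefficients are 0 or 1, by Edmonds' theorem [7]. Minty [13] extended the weighted matching algorithm to *claw-free* graphs, those in which no node has three mutually nonadjacent neighbours. The facets, however, become much more complicated. Giles and Trotter [11] gave claw-free graphs on 4k(k+2)+2 nodes having a facet with coefficients k and k+1 and size 2k(k+1). Pulleyblank and Shepherd [17] showed that the known complications persist in *distance claw-free* graphs, where the nodes at distance two from any node also contain no stable set of size three. They gave a compact formulation for these graphs and asked for an understanding of the extreme rays that yield the facets.

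Much has been learned since. Eisenbrand, Oriolo, Stauffer and Ventura [8] described the facets for *quasi-line* graphs, in which every neighbourhood is covered by two cliques. Galluccio, Gentile and Ventura [10] treated the other claw-free graphs with α(G) ≥ 4 and no clique cutset. For α(G) ≤ 2, a result of Cook (see [12]) shows that every facet has size at most two. In all of these cases a facet has at most two different nonzero coefficients.

This leaves the claw-free graphs with α(G) = 3, all of which are distance claw-free. Liebling et al. [12] found facets with five different nonzero coefficients in this class, and Pêcher and Wagler [15] showed that any number can occur. We know of no earlier subexponential bound on the size of these facets. Our main result is the following.

**Theorem 1.1** *There is an absolute constant λ such that, for every claw-free graph G on n ≥ 2 nodes, every facet of P(G) has size at most n^λ.*

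The Giles–Trotter graphs show that λ ≥ 1. We do not determine the best exponent, nor do we list the facets. No such theorem holds for all graphs: the complete join of odd holes whose stability numbers are the first k primes has a facet whose size is the product of those primes [5].

For distance claw-free graphs, the theorem also bounds the extreme rays which the procedure MAKE.RAY of [17] assigns to the facets, since their entries are weights of stable sets. A further consequence concerns the Chvátal rank of the fractional stable set polytope. This rank can be Ω(log n) already when α(G) = 2 [6].

**Theorem 1.2** *If G is claw-free and α(G) ≤ 3, then its fractional stable set polytope has Chvátal rank O(log² n).*

Section 2 collects some simple bounds. Sections 3 and 4 contain the main argument, for graphs covered by three cliques. We arrange the stable sets of size three in a linear order and express the facet in terms of arcs of a circle. The order refines the hex-chains of Chudnovsky and Seymour [4], and the use of circular arcs is in the spirit of [1, 8]. Section 5 deduces Theorem 1.1 with the help of the structure theory of claw-free graphs [3, 4, 16]. Section 6 proves Theorem 1.2.

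## 2 Simple Facets

### 2.1 Few Coefficients

A facet is *full* if all its coefficients are positive. A facet of P(G) restricts to a full facet for the subgraph induced by its support, and this subgraph is connected and has no clique cutset [5]. Conversely, a facet for an induced subgraph lifts to a facet of P(G) with the same coefficients on the subgraph and the same size [14]. A stable set is *tight* if it satisfies the inequality with equality. We use two known results; see [2, Section 2.2] for a survey.

**Theorem 2.1 (Eisenbrand et al. [8])** *If G is quasi-line, then each facet of P(G) has at most two different nonzero coefficients.*

**Theorem 2.2 (Galluccio, Gentile, Ventura [10])** *Let G be connected and claw-free but not quasi-line. If α(G) ≥ 4 and G has no clique cutset, then every coefficient of every facet η·x ≤ δ is 0, 1 or 2.*

**Lemma 2.3** *A facet with s different nonzero coefficients has size at most α(G)^s.*

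**Proof:** Divide the inequality by δ. The s values are then the unique solution of the equations given by the tight sets. These have right hand side 1 and nonnegative integer rows of sum at most α(G). Hence δ divides a nonzero determinant of absolute value at most α(G)^s. □

Two sets of nodes are *complete* to each other if all edges between them are present, and *anticomplete* if none is. A *bag partition* is a partition of V into cliques, the *bags*, any two of which are complete or anticomplete, except for some disjoint *mixed pairs* of bags. In the language of [4], G is a thickening of a trigraph whose nodes are the bags.

**Lemma 2.4** *A full facet has at most two different coefficients on each bag, and only one on a bag that lies in no mixed pair.*

**Proof:** Every node lies in a tight set. A tight set which meets a bag X, but not a bag mixed with X, uses a heaviest node of X. This proves the second claim.

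Let X, Y be a mixed pair, and let s be the largest weight of a nonadjacent pair in X × Y. A tight set meeting both bags uses a pair of weight s. Suppose that t is a coefficient on X, that t is not the largest on X, and that s − t is not the largest on Y. Put 1 on the nodes of X of weight t, −1 on the nodes of Y of weight s − t, and 0 elsewhere. This nonzero vector sums to zero on every tight set, which is impossible for a facet. □

A clique K is *simplicial* if, for each v ∈ K, the neighbours of v outside K form a clique.

**Lemma 2.5** *Let G be claw-free with α(G) ≤ 3. Suppose that K and K′ are simplicial cliques, that K ∪ K′ is not a clique, and that no node of K ∩ K′ has a neighbour outside K ∪ K′. Then every full facet of P(G) has size at most 9.*

**Proof:** We may assume that G has a full facet, and hence no clique cutset. By Theorem 2.1 and Lemma 2.3 we may also assume that G is not quasi-line.

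Add a path on seven new nodes, joining its first node to K and its last node to K′. The new graph is claw-free, is not quasi-line, and has stability number at least four. It has no clique cutset, since deleting a clique leaves the rest of G connected and leaves every remaining piece of the path attached to it. Lift the facet and apply Theorem 2.2. □

### 2.2 Tight Systems

When α(G) ≤ 3 it is convenient to work in the complement H of G. Call (H, w) *admissible* if

- H has no clique of size four;
- every node outside a triangle of H has a neighbour in that triangle;
- w is a positive weighting of the nodes under which every clique has weight at most 1.

The second condition says that G is claw-free. A clique of weight 1 is *tight*. Note that a tight edge lies in no triangle.

A *solution* is a pair (φ, ρ) such that φ(S) = ρ for every tight clique S. The *height* of (H, w) is the least h such that (w, 1) is a linear combination of integral solutions with entries at most h in absolute value. If w = η/δ for a full facet, then every integral solution is an integer multiple of (η, δ). So the size is at most the height.

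**Lemma 2.6** *Fix k. Let N be a {0, ±1}-matrix with at most m ≥ 2 rows and columns, which either is totally unimodular or has at most two nonzero entries in each row. Add at most k rows and k columns with integer entries of absolute value at most m. Then the kernel of the resulting matrix is spanned by integer vectors with entries bounded by a polynomial in m.*

**Proof:** Let N₀ be a maximal nonsingular submatrix of N. In both cases, as is well known, the entries of N₀⁻¹ lie in {0, ±1/2, ±1}. Use the rows of N₀ to eliminate the variables of its columns. The other rows of N then involve only the k added variables.

The remaining system thus has rank at most 2k, and its coefficients are polynomially bounded half-integers. By Cramer's rule its kernel is spanned by polynomially bounded integer vectors with at most 2k+1 nonzero entries. Substitute back and multiply by two. □

**Corollary 2.7** *If at most ten nodes meet all triangles of H, then (H, w) has height n^{O(1)}.*

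**Proof:** Take ρ and these nodes as the added columns. □

## 3 Three Cliques

In this section and the next, (H, w) is admissible and V is partitioned into three stable sets A, B, C of H, the *colours*. Adjacency refers to H unless G is named. By Corollary 2.7 we may assume that H has a triangle, so that no single node is tight.

Triangles are written (a, b, c) with a ∈ A, b ∈ B and c ∈ C. For a family X of triangles, V(X) is the set of their nodes, and A(X) = A ∩ V(X), and so on.

Our definitions are invariant under cyclic permutation of the colours. They are also invariant under interchanging two colours while reversing all orders. Each statement is given in one form and used in all its symmetric forms.

### 3.1 Cuts and Cells

An ordered partition (D, E) of X into two nonempty parts is

- a *B-cut* if A(D) is anticomplete to C(E);
- a *C-cut* if B(D) is anticomplete to A(E);
- an *A-cut* if C(D) is anticomplete to B(E).

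Since every node has a neighbour in every triangle, we have:

(1) For a B-cut, V(D) ∩ V(E) ⊆ B. Moreover A(D) is complete to B(E), and B(D) is complete to C(E).

Call X *closed* if it contains every triangle with two nodes in V(X). The family of all triangles is closed. By (1), so are both parts of any cut of a closed family.

If X is closed and p ∉ V(X), then the neighbours of p in V(X) form a stable set. This gives:

(2) Let X be closed and p ∈ B ∖ V(X). Then p has exactly one neighbour in each triangle of X. The triangles in which this neighbour lies in A, followed by those in which it lies in C, form a B-cut unless one part is empty.

A family is *prime* if it has no cut. It is a *B-line* if B(X) is complete to A(X) ∪ C(X), and similarly for the other colours. Two cuts (D, E) and (D′, E′) are *nested* if D ⊆ D′ or D′ ⊆ D.

**Lemma 3.1** *A closed family X which is neither prime nor a line has a cut that is nested with every cut of X.*

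**Proof:** Let (D, E) be a B-cut and (D′, E′) a C-cut. If (a, b, c) ∈ D ∩ E′ and (a′, b′, c′) ∈ D′ ∩ E, then a is adjacent to neither b′ nor c′, which is impossible. Thus cuts of different types are always nested.

Suppose that X has a B-cut. Form a digraph on X, with an arc from (a, b, c) to (a′, b′, c′) when a is adjacent to c′. The first parts of the B-cuts are the nonempty proper subsets which no arc leaves. So there are at least two strong components. Order them by reachability.

If the incomparability graph of this order is disconnected, then its components are linearly ordered. Splitting between two consecutive ones gives a B-cut nested with every B-cut, as required.

Suppose it is connected. Let P and P′ be incomparable strong components, with (a, b, c) ∈ P and (a′, b′, c′) ∈ P′. Then ac′ and a′c are not edges, so b′ is adjacent to both a and c. The triangle (a, b′, c) belongs to X, and hence to P. It follows that B(P) = B(P′), and that this set is complete to A(P) ∪ C(P). By connectivity, X is a B-line. □

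Starting from the family of all triangles, split repeatedly by cuts as in Lemma 3.1, until each part is prime or a line. We obtain an ordered list X₁, X₂, … of closed families, the *cells*. Designate each cell as either prime or a line of one specified colour. Any two cells are *separated* by one of the cuts used.

**Lemma 3.2** *Let i < j, and let (D, E) be the cut separating X_i from X_j. Let p ∈ B have a neighbour u ∈ A(X_j). If p ∉ V(D ∪ E), or if pu is a tight edge, then p is complete to A(X_i).*

**Proof:** If p ∉ V(D ∪ E), consider the partition of D ∪ E given by (2). Its first part meets E. As (D, E) is nested with every cut, that part contains D.

Now let p ∈ V(D ∪ E) and let pu be tight. Suppose that p is not adjacent to a, for some (a, b, c) ∈ X_i. Then p is adjacent to c.

If (D, E) is an A-cut or a C-cut, then C(D) is complete to A(E), so (u, p, c) is a triangle. If it is a B-cut, then p ∉ B(E) by (1). So p ∈ B(D), and p is adjacent to the C-node of any triangle of X_j through u. In each case the tight edge pu lies in a triangle, a contradiction. □

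Within a single cell we have:

(3) Let X be a cell which is prime, a B-line or a C-line. If p ∈ A ∖ V(X) has a neighbour in B(X), then p is complete to B(X).

For prime X this follows from (2). For the two kinds of line, B(X) is complete to C(X), so p has no neighbour in C(X).

Call a prime cell *isolated* if it has no node in common with another cell.

**Lemma 3.3**

*(i) If a prime cell X is not isolated, then two of A(X), B(X), C(X) are complete to each other. Any tight edge within V(X) joins a heaviest node of one of these two sets to a heaviest node of the other.*

*(ii) If X_i and X_j are isolated and i < j, then A(X_i), B(X_i), C(X_i) are complete to B(X_j), C(X_j), A(X_j) respectively.*

**Proof:** (i) By symmetry, X lies in the first part of a B-cut (D, E), and some v ∈ B(X) lies in a triangle (a′, v, c′) of E. By (3) and (1), both a′ and c′ are complete to B(X). So (a′, b, c′) is a triangle for each b ∈ B(X). No node of A(X) is adjacent to c′, and hence A(X) is complete to B(X). Every edge within V(X) that meets C now lies in a triangle, and the last claim follows.

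(ii) Suppose the separating cut is a B-cut. Then (1) gives the first two claims. Let (a′, b′, c′) ∈ X_j. If a′ had a neighbour b ∈ B(X_i), then (a′, b, c′) would be a triangle of the closed family X_j, contrary to isolation. So a′ is complete to C(X_i). □

### 3.2 Stations

We replace the list of cells by a list of *stations*. Station s carries a triple of numbers (α_s, β_s, γ_s).

A prime cell gives one station. Its triple consists of the largest weights in A(X), B(X) and C(X).

In a B-line, every tight triangle uses a heaviest node of B(X). The line gives one station for each triple of weights taken by its tight triangles. These stations are listed with α increasing, and hence with γ decreasing. Symmetrically, β increases along a C-line and decreases along an A-line.

A node *belongs* to a station if it lies in one of the station's tight triangles, or if the station is an isolated cell containing it. A tight edge is *outer* unless both its ends lie in one isolated cell.

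We call α_s a *left record* if α_r ≤ α_s for all r < s, and a *right record* if α_r ≤ α_s for all r > s. The same terms apply to β and γ.

**Lemma 3.4**

*(i) If v ∈ B belongs to stations r < s, then β_r = β_s = w(v), and β_q ≤ w(v) for r < q < s.*

*(ii) Let uv be an outer edge with u ∈ A and v ∈ B. If u belongs to s, then α_s = w(u) is a left record. If v belongs to s, then β_s = w(v) is a right record.*

*(iii) If the prime cell of station s contains both ends of a tight AB-edge, then α_s is a left record, β_s is a right record, and α_s + β_s ≥ 1.*

*(iv) If u ∈ A lies in both a tight AB-edge and a tight CA-edge, then w(u) ≥ α_s for all s.*

**Proof:** (i) If r and s come from the same cell, that cell is a B-line and the claim is clear. Otherwise their cells are separated by a B-cut (D, E), and v lies in a tight triangle (a′, v, c′) of E. By (1), every neighbour of a′ in B(D) forms a triangle with a′ and c′. It therefore has weight at most w(v).

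By Lemma 3.2, a′ is complete to the B-nodes of all cells of D after the cell of r. By (3), it is also complete to the B-nodes of the cell of r, unless that cell is an A-line. In that case β_r = w(v), and β decreases along the line. So the claim holds for the stations in D. The stations in E are symmetric.

(ii) By symmetry we treat v. Every neighbour of u has weight at most w(v), so Lemma 3.2 deals with the later cells. Let X be the cell of s. If X is an A-line, we use the order of its stations.

Otherwise it suffices to see that u is complete to B(X). For u ∉ V(X) this is (3). For u ∈ V(X), the cell is not a C-line, since uv lies in no triangle. So it is a B-line or is covered by Lemma 3.3(i).

(iii) This follows from Lemma 3.2.

(iv) Let uv and uz be the tight edges, with v ∈ B and z ∈ C. Let (a, b, c) be a triangle with a ≠ u. If u is adjacent to c, then v is not, so v is adjacent to a. If u is adjacent to b, then similarly z is adjacent to a. In either case w(a) ≤ w(u). □

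### 3.3 Prime Cells

We next show that a prime cell is of bounded complexity. A graph is *prismatic* if every node outside a triangle has exactly one neighbour in it. A bag partition of G is *antiprismatic* if, whenever three bags are pairwise not complete, every other bag is complete to two of them and anticomplete to the third.

The following is a weakened form of [4, 4.1]. Adjacency in it refers to G.

**Theorem 3.5 (Chudnovsky, Seymour [4])** *Let G be claw-free, with V partitioned into cliques A, B, C, and with every node in a stable set of size three. Then one of the following holds.*

*(a) The triangles of the complement of G have a cut.*

*(b) Two of A, B, C are simplicial.*

*(c) The neighbours of each node of A are covered by a clique in A ∪ B and a clique in A ∪ C, and likewise for B and C.*

*(d) G has a bag partition refining A, B, C which has at most twelve bags or is antiprismatic.*

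In the notation of [4], a worn hex-chain with more than one term gives (a). A single term gives (b) if it comes from TC₁ or TC₃, (c) if it comes from TC₂, and (d) if it comes from TC₄ or TC₅.

**Lemma 3.6** *Let a prismatic graph have colours A, B, C and have every node in a triangle. If its triangles have no cut, then it has at most nine nodes.*

**Proof:** Each edge lies in at most one triangle. Call a node *shared* if it lies in at least two. We may assume that there are at least two triangles.

Suppose first that no triangle has three shared nodes. Let p be a shared node, or any node if none is shared, say p ∈ A. Put a triangle avoiding p into D or E according as p is adjacent to its C-node or its B-node. Put a triangle through p into D if its C-node is shared, into E if its B-node is shared, and into either part otherwise.

The only edges among the neighbours of p are those of the triangles through p. Hence C(D) is anticomplete to B(E). Since there is no cut, all triangles are forced into the same part. So shared nodes exist, and each shared node p has the following property. It is complete to one of the other colours, and in each triangle through p the node of that colour is shared while the third node is not.

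Let p ∈ A be shared, with B as that colour. Take triangles (p, b₁, c₁) and (p, b₂, c₂), and a second triangle (p′, b₁, c′) through b₁. As c₁ is not shared, the property for b₁ shows that p′ is shared and c′ is not. The property for p′ then shows that p′ is complete to B. Now c′ is not adjacent to p, so it is adjacent to b₂. Thus the edge p′c′ lies in two triangles, a contradiction.

Hence some triangle (a, b, c) has three shared nodes. Take further triangles (a, b₁, c₁), (a₂, b, c₂) and (a₃, b₃, c). The prismatic condition forces the triangles (a₂, b₃, c₁) and (a₃, b₁, c₂). These six triangles form a family Y on nine nodes, inducing the line graph of K₃,₃. The family Y is closed. It is prime, since any two of its colours induce a 6-cycle.

By (2), every other node is complete to exactly one colour of Y. Two adjacent such nodes are complete to different colours, since no edge lies in two triangles. So any further triangle avoids V(Y), and its nodes in A, B, C are complete either to B(Y), C(Y), A(Y) or to C(Y), A(Y), B(Y) respectively. List the triangles of the first kind, then Y, then those of the second kind. Splitting this list just before or just after Y gives a B-cut, unless Y contains all the triangles. □

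For a prime cell X, let H_X be the subgraph of H induced by V(X), together with three new, mutually nonadjacent nodes z_A, z_B, z_C. Join z_A to A(X) and give it weight 1 − max{w(a) : a ∈ A(X)}, and similarly for z_B and z_C. This weighted graph is admissible. Let L_X be its space of solutions.

**Proposition 3.7** *L_X is spanned by integer vectors whose entries are bounded by an absolute constant.*

**Proof:** Let G_X be the complement of H_X. The equations of a face of a full dimensional polytope are spanned by those of the facets containing it. So it suffices to bound the size of the full facets for the induced subgraphs of G_X. Apply Theorem 3.5 to the subgraph of G induced by V(X). Outcome (a) is excluded.

In case (b), say A(X) and B(X) are simplicial. Then K = A(X) ∪ {z_B, z_C} and K′ = B(X) ∪ {z_A, z_C} are simplicial in G_X, and their common node z_C has no neighbour outside K ∪ K′. For an induced subgraph, either Lemma 2.5 applies to the traces of K and K′, or the subgraph is covered by two cliques. In the latter case its facets have size at most two.

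In case (c), G_X is quasi-line. Indeed, for a node of A(X), add z_C to the first clique and z_B to the second. The neighbours of z_A are covered by B(X) ∪ {z_C} and C(X) ∪ {z_B}. The other nodes are symmetric. Apply Theorem 2.1 and Lemma 2.3.

In case (d), suppose the partition is antiprismatic. Form a graph on the bags, joining two bags when they are not complete in G. This graph is prismatic. Each of its triangles comes from a triangle of X, so a cut of its triangles would give a cut of X. By Lemma 3.6 there are at most nine bags. Thus in case (d) the graph G_X has a bag partition with at most fifteen bags, and Lemmas 2.4 and 2.3 apply. □

Let s be the station of X. Let Π_s ⊆ ℝ⁴ be the image of L_X under the map

(φ, ρ) ↦ (ρ − φ(z_A), ρ − φ(z_B), ρ − φ(z_C), ρ).

The first three coordinates are the values of φ on the heaviest nodes of the three colours. In particular (α_s, β_s, γ_s, 1) ∈ Π_s. Proposition 3.7 and Cramer's rule give:

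(4) The space Π_s is defined by equations with bounded integer coefficients. The map has a linear right inverse with bounded entries and bounded denominators. Its kernel is spanned by bounded integer vectors. All these bounds are absolute constants.

## 4 The Interval System

**Theorem 4.1** *If (H, w) is admissible and H is 3-colourable, then (H, w) has height n^{O(1)}.*

The proof occupies this section. We first write w as a combination of simple vectors, and then determine which other combinations give solutions.

### 4.1 Valleys

Let 0 < t < 1/2, where neither t nor 1 − t is the weight of a node. Form a circle from six *laps*. In cyclic order they have the following colours and *thresholds*:

(A, t), (C, 1−t), (B, t), (A, 1−t), (C, t), (B, 1−t).

Each lap has one entry for each station, in the order of the stations. Between consecutive laps place a *junction*. An entry is *low* if the value of its station in the colour of the lap is less than the threshold. All junctions are low. A *valley* is a maximal arc of low elements, or the whole circle if everything is low.

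For a valley g, let g(s, A) be the number of entries of station s in A-laps which lie in g. Define g(s, B) and g(s, C) similarly.

We also define g on the ends of the outer edges. Let uv be outer, with u ∈ A and v ∈ B.

- Let g(u) be the number of A-laps whose threshold exceeds w(u) and whose preceding junction lies in g.
- Let g(v) be the number of B-laps whose threshold exceeds w(v) and whose following junction lies in g.

Outer edges of the other two types are treated symmetrically.

These definitions are consistent. If u lies in outer edges of two types, then by Lemma 3.4(iv) any A-lap whose threshold exceeds w(u) is entirely low. Both its junctions then lie in one valley. If u belongs to a station s, then g(u) = g(s, A) by Lemma 3.4(ii).

Each A-lap is preceded by a B-lap with the complementary threshold. Exactly one of w(u), w(v) is below the corresponding threshold. Hence

(5) g(u) + g(v) = j_g, where j_g is the number of junctions from a B-lap to an A-lap that lie in g.

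As t varies, the pattern of comparisons between weights and thresholds is constant on at most n+1 intervals. For each such interval take all its valleys, and let y*_g be the length of the interval. There are at most n³ stations, so we obtain polynomially many valleys.

Introduce a variable y_g for each valley, and two further variables σ and ρ. Define linear forms

α′_s = σ − Σ_g y_g g(s, A),

and similarly β′_s and γ′_s. For each end u of an outer edge, put u′ = σ − Σ_g y_g g(u).

Each colour occurs once with threshold t and once with threshold 1 − t. Integrating over t therefore shows that, at y = y* and σ = 1, these forms take the values α_s, β_s, γ_s and w(u).

We impose the equation

(6) 2σ − Σ_g y_g j_g = ρ,

and its two analogues for the other types of junction. They hold at (y, σ, ρ) = (y*, 1, 1). By (5), they imply u′ + v′ = ρ for every outer edge uv.

The definition of a valley, and the argument for (5), also give:

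(7) If α_r = α_s and no station between r and s has a larger value of α, then α′_r and α′_s are the same form.

(8) If α_r is a left record, β_s is a right record and α_r + β_s = 1, then (6) implies α′_r + β′_s = ρ.

### 4.2 The Equations of a Station

For a station s of a line we impose

(9) α′_s + β′_s + γ′_s = ρ.

For the station s of a prime cell X we want (α′_s, β′_s, γ′_s, ρ) ∈ Π_s. There are three cases.

*Case 1: no tight edge lies within V(X).* Weightings that are constant on each colour show that Π_s contains the hyperplane α + β + γ = ρ. So the condition is either void or is (9).

*Case 2: the tight edges within V(X) all have one type,* say AB. The same weightings show that Π_s contains the plane given by α + β = ρ and γ = 0. It also contains a point with γ > 0. So the condition is either void or reads

α′_s + β′_s − ρ = κ_s γ′_s,

where κ_s is a rational with bounded numerator and denominator.

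If κ_s = 0, this follows from (8) and Lemma 3.4(iii). Suppose κ_s ≠ 0. Then α_s + β_s ≠ 1, so X is isolated by Lemma 3.3(i).

If no node of C(X) lies in an outer edge, we impose nothing. Instead we redefine γ′_s as (α′_s + β′_s − ρ)/κ_s when assigning values to the nodes of X. This affects no other cell or edge.

In the remaining situation we impose

(10) α′_s + β′_s + γ′_s = ρ + (1 + κ_s) γ′_s.

We claim that only boundedly many different forms occur as the last term γ′_s of these equations. By symmetry, consider the cells of this kind in which a node of C(X) lies in an outer BC-edge. For each of them, γ_s is a right record by Lemma 3.4(ii). Let r be the first of their stations, with cell X′, and let s be a later one. By the record property and Lemma 3.3(ii),

γ_s ≤ min{γ_r, 1 − β_r}.

Let p ∈ B be the other end of the outer edge at s, so that w(p) = 1 − γ_s. By (2), one of the following holds.

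- p ∈ B(X′), and then γ_s ≥ 1 − β_r.
- p is complete to C(X′), and then γ_s ≥ γ_r.
- p is complete to A(X′), and then γ_s ≥ α_r ≥ 1 − β_r.

Hence γ_s = min{γ_r, 1 − β_r} for every such s > r. These are equal right records, so their forms coincide by (7). This proves the claim.

*Case 3: V(X) contains tight edges of at least two types,* say AB and BC. By Lemma 3.3(i), X is isolated. We impose the equations of Π_s.

Let r < s be two stations of this kind. By Lemmas 3.3(ii) and 3.4(iii),

α_r + β_s ≤ 1 ≤ α_r + β_r and β_r + γ_s ≤ 1 ≤ β_s + γ_s.

It follows that β_r = β_s and α_r = γ_s = 1 − β_r. So all these stations, apart from the first and the last, have the same triple. By Lemma 3.4(iii) and (7), they also have the same three forms. Thus the equations imposed in Case 3, over all cells, have bounded rank.

### 4.3 Total Unimodularity

A valley is an arc of the circle, and every lap lists the stations in the same order. Hence

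g(s, A) + g(s, B) + g(s, C) = k_g + ε_g χ^{I_g}(s),

where 0 ≤ k_g ≤ 6, ε_g = ±1, and I_g is an interval of stations.

Introduce a new variable for Σ_g k_g y_g. Introduce one for each of the boundedly many forms on the right of (10), scaled to clear the denominators of the κ_s. The coefficient matrix of y in (9) and (10) then has columns ±χ^{I_g}, restricted to the relevant stations. It is therefore totally unimodular.

Everything else contributes boundedly many rows and columns with bounded integer entries. This comprises σ and ρ, the new variables and their definitions, the equations (6), and a basis of the equations of Case 3. By Lemma 2.6, the point (y*, 1, 1) is a linear combination of integral points of our system with polynomially bounded entries.

Each point (y, σ, ρ) of the system gives a weighting φ as follows.

- A node belonging to a station s of a line receives α′_s, β′_s or γ′_s, according to its colour.
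- The nodes belonging to a prime cell receive their values from the right inverse in (4).
- An end u of an outer edge receives u′.
- All other nodes receive 0.

By Lemma 3.4(i), (ii) and (7), these rules agree wherever more than one applies. Every tight triangle and every tight edge has φ-weight ρ. So we have a linear map from our system to the solutions of (H, w). After multiplication by a fixed integer, it takes polynomially bounded integral points to polynomially bounded integral solutions.

Finally, compare (w, 1) with the image of (y*, 1, 1). They can differ in only two ways. They can differ on nodes lying in no tight clique, and the unit vectors of such nodes are solutions. They can also differ, on the nodes belonging to a prime cell, by an element of the kernel in (4). Such an element vanishes on the heaviest nodes of each colour. By Lemma 3.4 it therefore extends by zero to a solution, and by (4) that kernel is spanned by bounded integer vectors. This proves Theorem 4.1. □

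## 5 General Claw-Free Graphs

### 5.1 Prismatic Graphs

**Theorem 5.1 (Chudnovsky, Seymour [3]; Preissmann, Robin, Trotignon [16])** *A prismatic graph is 3-colourable, or has at most ten nodes meeting all its triangles, or is a cycle of triangles graph.*

For non-orientable prismatic graphs, the set of ten nodes is given in [16]. The orientable ones which are not 3-colourable are classified in [3]. Apart from cycles of triangles, they are the graphs that are not 3-substantial, the rings of five and the mantled line graphs of K₃,₃. In each of these, at most ten nodes meet all triangles.

We need the following properties of a cycle of triangles graph, which come directly from its definition in [3]. The nodes are partitioned into cyclically ordered stable sets W₁, …, W_{2k}, where k ≥ 5 and k ≡ 2 (mod 3).

- Let i < j, with W_i and W_j not cyclically consecutive. They are anticomplete unless j − i ≡ 2 (mod 3). In that case they are complete, provided that i or j is odd and their cyclic distance exceeds two.
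- Each even set W_{2i} has a nonempty subset Ŵ_{2i}. Of two consecutive such subsets, at least one is a singleton. Every triangle contains one of these singletons.
- Each odd set W_{2i+1} is partitioned into L_{2i+1}, M_{2i+1} and R_{2i+1}. The set L_{2i+1} is anticomplete to W_{2i+2}, and R_{2i+1} is anticomplete to W_{2i}. A node of M_{2i+1} has exactly two neighbours in W_{2i} ∪ W_{2i+2}, one in each of Ŵ_{2i} and Ŵ_{2i+2}, and it forms a triangle with them.
- If Ŵ_{2i} = {x}, then each neighbour of x in W_{2i−1} ∪ W_{2i+1} lies in exactly one triangle, and that triangle contains x.

**Proposition 5.2** *If (H, w) is admissible and H is prismatic, then (H, w) has height n^{O(1)}.*

**Proof:** By Theorems 5.1 and 4.1 and Corollary 2.7, we may assume that H is a cycle of triangles graph with k ≥ 8. We cut the cycle open at the cost of one equation.

Let z be a heaviest node. There is an odd set at cyclic distance five or eight from the set containing z, and it is complete to z. Renumber so that this set is W₁ and, reflecting if necessary, so that Ŵ_{2k} = {x}. Put M = M₁. Since z is adjacent to all of M,

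(11) w(m) + w(v) ≤ 1 for all m ∈ M and v ∈ V.

Give W_j the colour j mod 3 for j ≥ 2. Give M ∪ R₁ the colour 1 and L₁ the colour 2. The only monochromatic edges are those from x to M. Let P and S be the sets of neighbours of x of colours 0 and 2 respectively. Then P ⊆ W_{2k−1}, so the nodes of P ∪ M lie only in triangles through x. Each m ∈ M has a unique neighbour s_m of colour 2, and its triangle is {x, m, s_m}.

Form H′ as follows.

- Delete the edges from x to M.
- Add a node x′ of colour 0 and weight w(x), adjacent to M ∪ S.
- Add all edges between M and P.

Then H′ is properly 3-coloured. No node of P is adjacent to any s_m, because H is prismatic. So the triangles of H′ are those of H, with each {x, m, s_m} replaced by {x′, m, s_m}. By (11), all cliques have weight at most 1.

We check that every node has a neighbour in every triangle.

- A triangle avoiding x and x′ contains a neighbour of x, which must lie in S. So it contains a neighbour of x′.
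- A triangle through x contains a node of P and a node of S. So it contains a neighbour of x′ and of every node of M.
- The triangle {x′, m, s_m} contains a neighbour of x and of every node of M ∪ P ∪ S.

All remaining cases are as in H. Thus H′ is admissible, and Theorem 4.1 applies to it.

A solution for H′ with φ(x) = φ(x′) is a solution for H. Let f₁, f₂, … be polynomially bounded integral solutions for H′ whose span contains (w, 1), and let d_i = f_i(x) − f_i(x′). The part of this span on which φ(x) = φ(x′) is spanned by the vectors d_j f_i − d_i f_j, together with those f_i for which d_i = 0. These are polynomially bounded. □

### 5.2 Proof of the Main Theorem

The last tool is a weakened form of [4, 7.2].

**Theorem 5.3 (Chudnovsky, Seymour [4])** *Let G be a connected claw-free graph which is not covered by three cliques. Then one of the following holds.*

*(a) G is quasi-line.*

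*(b) G has a bag partition with at most twelve bags.*

*(c) G has an antiprismatic bag partition.*

*(d) V has a partition into at least two nonempty parts, and there are simplicial cliques K₁, K₂, … such that every edge between different parts lies in some K_i. Moreover, for i ≠ j, no node of K_i ∩ K_j has a neighbour outside K_i ∪ K_j.*

Outcomes (a), (b) and (c) contain the thickenings of long circular interval, icosahedral and antiprismatic trigraphs respectively. Outcome (d) comes from a nontrivial strip-structure in which each strip has at most two ends.

**Proof of Theorem 1.1:** We may assume that the facet is full, so G is connected and has no clique cutset. If G is quasi-line, the size is at most α(G)² by Theorem 2.1 and Lemma 2.3. If G is not quasi-line and α(G) ≥ 4, the size is at most 2α(G) by Theorem 2.2.

So assume that α(G) ≤ 3 and G is not quasi-line. Let H be its complement and let w = η/δ. If G is covered by three cliques, apply Theorem 4.1. Otherwise apply Theorem 5.3. Outcome (b) is settled by Lemmas 2.4 and 2.3.

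Consider outcome (d). If some K_i ∪ K_j is not a clique, Lemma 2.5 applies. Otherwise the union Z of all the K_i is a clique. Since Z is not a cutset, at most one part has nodes outside Z. A node in another part has all its neighbours in Z. As G is not complete, these neighbours form a clique cutset, a contradiction.

Finally consider outcome (c). For each mixed pair of bags, delete all edges of H between the two bags except those of maximum weight. Then identify the nodes of equal weight within each bag. Call the result H′. Its cliques have weight at most 1. Every tight clique of H maps to a tight clique of H′, so solutions for H′ pull back to solutions for H.

In H′, the edges between the two bags of a mixed pair form a matching. By Lemma 2.4, every bag in no mixed pair has become a single node.

We show that H′ is prismatic. Let T be a triangle and let v ∉ T. If the bag of v does not meet T, then v has exactly one neighbour in T by the antiprismatic condition. Otherwise that bag has two nodes, so it is mixed with some bag Y. The antiprismatic condition forces Y to meet T. Because of the matching, v is not adjacent to the node of T in Y. So v is adjacent to the third node of T, and to no other.

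Hence H′ is prismatic and admissible, and Proposition 5.2 completes the proof. □

## 6 The Chvátal Rank

The *fractional stable set polytope* Q is defined by nonnegativity and the clique inequalities. One *round* replaces a polytope by the set of its points which satisfy c·x ≤ ⌊d⌋ whenever c is integral and c·x ≤ d is valid for the polytope. The *Chvátal rank* of Q is the number of rounds needed to reach P(G).

The proof combines Theorem 1.1 with averaging over subsets, as in [6], and with scaling, as in [9]. For an integer vector c ≥ 0, let μ(c) = max{c·x : x ∈ P(G)}.

**Proof of Theorem 1.2:** First let μ(c) ≤ 3. Consider the inequalities obtained from c·x ≤ μ(c) by restricting the left hand side to a set U. Those with |U| ≤ 12 hold after a bounded number of rounds, since there are only finitely many graphs on twelve nodes. Suppose that those with |U| ≤ s hold. For s < |U| < 4s/3, averaging over the subsets of size s bounds the left hand side strictly below μ(c) + 1. So one more round gives the inequality for U.

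Hence, after O(log n) rounds, every valid nonnegative integral inequality with right hand side at most three holds. In particular x(V) ≤ 3.

For any node v, the non-neighbours of v induce a graph with stability number at most two. Its facets have size at most two, so they hold as well. Therefore:

(12) Every remaining point with x_v = 1 for some v lies in P(G).

Now let c ≥ 0 be any integer vector and put c′ = ⌊c/2⌋. Suppose that c′·x ≤ μ(c′) already holds. For a set U of nodes on which c is odd, consider

(13) 2c′·x + x(U) ≤ μ(c).

This is valid for P(G), and it already holds for U = ∅. Suppose that it holds whenever |U| ≤ s.

- If |U| = s + 1, the left hand side is at most μ(c) + x_v for any v ∈ U. By (12) it is less than μ(c) + 1.
- If s < |U| < 3s/2, averaging bounds the left hand side by μ(c) + (1 − s/|U|) x(U). This is again less than μ(c) + 1.

In both cases (13) holds for U after one more round. So O(log n) further rounds give c·x ≤ μ(c).

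By Theorem 1.1, the coefficient vector of any facet is reduced to zero by O(log n) halvings. Thus every facet-inducing inequality holds after O(log² n) rounds. □
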